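# The Complexity of Recursive Case Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In case-based estimation, a target case can be estimated from three cases, any of which may itself have been estimated. The worst-case cost of deciding what a library covers in this way is determined as a function of the number *r* of attributes in which the similar case may differ from the target. The number *n* of attributes is part of the input.

With no limit on *r* or on the recursion, the problem is EXPTIME-complete, and for some *c* > 0 it cannot be solved in deterministic time $O(2^{cn})$. No complexity assumption is needed. This holds for libraries of only *n* + 1 independent cases with binary attributes, even if they are known to cover either the whole problem space or an exponentially small fraction of it.

For fixed *r*, the problem is polynomial if *r* = 1, or if *r* = 2 and the attributes are binary, and is otherwise PSPACE-complete. If only one case in each triple may be an estimate, deciding whether a given target is covered has the same polynomial cases and is PSPACE-complete in all others, including unlimited *r*.

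## 1 Introduction

Learning adaptation knowledge from differences between cases reduces the effort of building a case-based reasoner [Hanney and Keane, 1996]. Judging the competence of the reasoner then requires knowing which problems its library covers [Smyth and McKenna, 1998].

In CREST [McSherry, 1999], a target is estimated from a similar case and two further cases that show the effect of the one attribute in which target and similar case differ. The process is applied recursively. McSherry showed that $\sum (k_i-1)+1$ selected cases cover a $k_1\times\dots\times k_n$ space, with at most *n* − 1 steps per target. He also showed that, in two dimensions, any mutually independent cases of that number give full coverage. He left open what happens to efficiency and coverage when the similar case may differ in several attributes.

This paper settles the worst-case efficiency question. The main result concerns unlimited differences and unlimited recursion. For *n* + 1 independent binary cases, deciding full coverage is EXPTIME-complete, and every algorithm needs time at least a fixed power of the size of the problem space. The same is true for a single target. Demand-driven retrieval can therefore be no more than polynomially better than filling in the whole space. There are also covering libraries of this size in which some target needs exponentially many steps. These results concern what triples can reach: if the case function is known to be exactly additive, Gaussian elimination finds all its values from the same libraries.

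With unlimited differences, an estimation step solves an analogical proportion [Couceiro *et al.*, 2017]. On binary attributes it applies the partial Maltsev operation *x* − *y* + *z*, which is studied in constraint satisfaction [Lagerkvist and Wahlström, 2017]. Full coverage is the *square propagation* condition for rank-one tensor completion [Cifuentes and Li, 2025], so that condition is also EXPTIME-complete when the order of the tensor varies.

The closest earlier complexity results concern total operations. Membership in the closure of a set of vectors is polynomial for every fixed finite set of total Boolean operations [Mary and Strozecki, 2019], and is in NP for every finite Maltsev algebra [Mayr, 2012]. It is EXPTIME-complete for a specially constructed finite algebra [Kozik, 2008]. Unconditional time bounds are also known for local consistency [Berkholz, 2013] and Weisfeiler–Leman equivalence [OpenAI, 2026]. None of these results is used here.

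The main difficulty is that every two covered cases supply an adaptation rule. A library that simulates a long computation thus acquires exponentially many unintended rules. These are made harmless below by storing the data in an intersecting code.

Definitions and upper bounds are given in Section 2. Section 3 constructs a library that simulates a reversible machine. The lower bounds for unlimited and bounded differences follow in Sections 4 and 5.

## 2 Estimation Triples and Coverage

A problem space is a product $P=D_1\times\dots\times D_n$ of attribute domains, each with at most *k* values. Its members are cases, and a library *L* is a set of cases.

**Definition 1** *Let r be a positive integer or ∞. Cases $C_2,C_3,C_4$ form an r-triple for $C_1$ if there is a set J of at most r attributes such that $C_1=C_2$ and $C_3=C_4$ outside J, while $C_1=C_3$ and $C_2=C_4$ on J.*

The estimation triples of CREST have *r* = 1. For any *r*, an additive case function satisfies $f(C_1)=f(C_2)+f(C_3)-f(C_4)$. For example, the library {0000, 1100, 0011} gives an estimate for 1111 when *r* ≥ 2, but no new estimate when *r* = 1.

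Under *free recursion*, the covered cases form the least set that contains *L* and every case with an *r*-triple in the set. Library cases have depth 0, and a case has depth at most *i* + 1 if it has a triple of cases of depth at most *i*. Under *CREST recursion*, at least two members of each triple must belong to *L*.

The problem TARGET asks whether a given case is covered, and FULL asks whether every case is covered. Table 1 summarizes the results. Its first column and second row also apply to FULL. In the other two entries, FULL is shown only to be in PSPACE.

Table 1. Complexity of TARGET for fixed *k* ≥ 2.

| | *r* = 1, or *k* = *r* = 2 | Other fixed *r* | *r* = ∞ |
|---|---|---|---|
| CREST recursion | polynomial | PSPACE-complete | PSPACE-complete |
| Free recursion | polynomial | PSPACE-complete | EXPTIME-complete |

Two cases that differ exactly on a set *J* of at most *r* attributes *exhibit a move*, namely the exchange of their two assignments to *J*. The move applies to any case that has one of these assignments. An estimation step applies to $C_2$ the move exhibited by $C_3$ and $C_4$.

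**Theorem 1** *TARGET and FULL can be solved in time polynomial in |P|. Both are in PSPACE under CREST recursion, and under free recursion for fixed finite r. If r = 1 or k = r = 2, both can be solved in polynomial time under either recursion.*

**Proof** The first statement follows by examining all triples until no case is added. A derivation under CREST recursion is a path through *P*, so its existence can be decided in polynomial space [Savitch, 1970].

For fixed *r* there are polynomially many moves. Given a set *Q* of moves, let *O*(*Q*) be the union of the orbits of the library cases under *Q*. Starting with *Q* empty, repeatedly add any move exhibited by two members of *O*(*Q*). Every member of *O*(*Q*) is covered under free recursion. When the process stops, *O*(*Q*) is closed under triples, so it is the covered set. Each test needs only polynomial space.

If *r* = 1, the moves in *Q* partition each domain into classes, and orbits are products of classes.

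If *k* = *r* = 2, join two attributes when a move in *Q* changes both. In each component of this graph, complement some attributes so that the moves on a spanning tree are all 01 ↔ 10. These moves generate all permutations of the component. An orbit on the component therefore consists of:

- all strings, if the component has a one-attribute move;
- otherwise, all strings of a given parity, if it has a move 00 ↔ 11;
- otherwise, all strings with a given number of ones.

Orbits in *P* are products of these sets. In both situations, orbits can be compared and counted in polynomial time. Whether a given move joins two given orbits can be tested one factor at a time. In the binary situation, it suffices to try each number of ones outside *J*. This gives polynomial algorithms under free recursion.

For CREST recursion, let $Q_0$ be the moves exhibited within *L*, and let *N* be the polynomially many cases within distance *r* of *L*. If $C_3,C_4\in L$, a step is a move of $Q_0$. Otherwise all four cases lie in *N*. The covered set is thus the union of the $Q_0$-orbits of the covered members of *N*. These members are found by closing *L* within *N* under orbit membership and steps of the second kind. ∎

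## 3 A Case Library that Computes

A binary case will be regarded both as a 0/1 vector and as the set of its attributes with value 1, called its *tokens*. Then *z*, *x*, *y* form an ∞-triple for *w* exactly when

$$w=x-y+z$$

over the integers. In particular, $y\subseteq x\cup z$. Addition modulo 2 is written ⊕.

The construction starts from a number *d* ∈ {1, 3}, the set $M=\{0,1\}^s$, a permutation π of $M^d$, a start $u_0\in M^d$ and a goal $u^*\in M^d$. Boolean circuits for π and $\pi^{-1}$ are given, and *S* denotes *s* plus their total size. Everything below can be constructed in time polynomial in *S*.

### 3.1 The Machine

A *symbol* is a pair of bits. The following lemma provides an intersecting code, in the sense of Cohen and Lempel [1985], with a small encoder.

**Lemma 1** *For each ℓ, one can construct in polynomial time a circuit of O(ℓ) XOR gates that computes a linear map E from ℓ bits to O(ℓ) symbols with two properties. Every message bit appears as a bit of the codeword. For any nonzero messages a and b, equal or not, there are at least four positions where E(a) and E(b) are both nonzero.*

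**Proof** Spielman [1996] constructs in polynomial time XOR circuits of size *O*(ℓ) that map every nonzero ℓ-bit message to a word of length *O*(ℓ) with at least a fixed fraction δ > 0 of ones. By padding with zeros and reducing δ, the length can be taken to be a square.

On any square number of vertices there is an explicit graph, of degree bounded in terms of δ, in which any two sets of density at least δ are joined by an edge. A fixed power of the Margulis–Gabber–Galil expander has this property by the expander mixing lemma [Hoory *et al.*, 2006]. Take this graph on the coordinates of the code. For each ordered pair of adjacent coordinates, output their two bits as a symbol. Repeat the output four times, and append the message bits, one to a symbol. ∎

The machine has *O*(*S*) *cells*, each holding a symbol. They form blocks $R_1,\dots,R_d,X,Y$, a workspace, a flag cell and a spare cell. The machine is *at rest on* $u=(u_1,\dots,u_d)$ if each $R_j$ holds $E(u_j)$ and all other cells, except perhaps the flag, hold zero. Throughout, *E* denotes the code of the appropriate length.

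A *gate* touches between one and three cells and permutes their joint contents. A function of some source cells can be added modulo 2 to other cells by the method of Bennett [1973]. Its circuit is evaluated into the workspace using NOT, controlled-NOT and Toffoli gates, the outputs are added, and the evaluation is undone. The source never changes. An XOR circuit needs only controlled-NOT gates, which are linear.

Starting at rest on *u*, and writing *v* = π(*u*), the machine performs four stages.

**Stage 1.** Reading *u* from the blocks $R_j$, add *E*(*u*) to *X*.

**Stage 2.** Reading *u* from *X*, add $E(u_j)\oplus E(v_j)$ to each $R_j$, add *E*(*v*) to *Y*, and flip the flag if $u=u^*$.

**Stage 3.** Reading *v* from *Y*, add $E(\pi^{-1}(v))$ to *X*, which clears *X*.

**Stage 4.** Reading *v* from the blocks $R_j$, add *E*(*v*) to *Y*, which clears *Y*.

The machine is now at rest on *v*. Stages 1 and 4 use only linear gates.

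The list of gates is padded in three steps:

1. Append identity gates so that every cell other than the spare cell is touched.
2. After every gate, insert an identity gate on the spare cell.
3. Append a copy of the whole list in which each gate is replaced by an identity gate on the same cells.

The resulting *T* = *O*(*S*) gates are arranged in a cycle, with gate *g* leading from *phase* *g* − 1 to phase *g* modulo *T*. Adjacent gates touch disjoint sets of cells, and any *T*/2 consecutive gates touch every cell.

The *stamp* of a cell at a given phase is the gate that last touched it on the cycle. A gate changes the stamp of every cell it touches. The padding also ensures the following.

**(F1)** If a cell has the same stamp at two different phases, then these phases are joined by a unique arc of fewer than *T*/2 gates, and no gate of this *short arc* touches the cell.

### 3.2 The Library

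The *machine tokens* are a clock token for each phase, and a cell token for each combination of a cell, one of its stamps and a symbol. A *state* consists of a *tag* $\tau_0$, one clock token, and one token for each cell, bearing its stamp at that phase. The tokens of the flag cell at phase 0 with contents 0 and 1 are called $\varphi_0$ and $\varphi_1$.

The *rest state* of *u* has phase 0 and flag 0, with the machine at rest on *u*. The *run* of *u* consists of this state and the next *T* − 1 states. If $u\ne u^*$, it is followed by the run of π(*u*).

A *pair* consists of two cases, obtained by adding the same new tag to each of two disjoint sets called its *sides*. Every pair has its own tag. There are also twelve *markers*, divided into triples $\Theta_1,\dots,\Theta_4$, and *keys* $\kappa_1,\dots,\kappa_m$. The library $L_0$ contains the following cases.

1. The *seed*, which is the rest state of $u_0$.
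2. A *gate pair* for each gate and each possible content of the cells it touches. One side consists of the clock token and the tokens of these cells before the gate. The other consists of the corresponding tokens after it.
3. A *key pair* for each *j* < *m*, with sides $\{\varphi_0,\kappa_j\}$ and $\{\varphi_1,\kappa_{j+1}\}$.
4. A *release pair* for each token *o* that is a marker or a machine token other than $\varphi_0,\varphi_1$. Its sides are $\{\kappa,\kappa'\}$ and $\{\kappa'',\kappa''',o\}$, with four distinct keys. The number *m* is chosen so that every key belongs to exactly one release pair.
5. Four *untagged cases*: $\Theta_1$, $\Theta_2\cup\{\kappa_1\}$, $\Theta_3\cup\{\varphi_0\}$ and $\Theta_4\cup\{\varphi_1\}$.

Gate pairs drive the machine. The last three groups serve to turn a change of the flag into full coverage.

**(F2)** Among states and members of $L_0$, a side is contained only in its own case, except that a side of a gate pair may also be contained in a state.

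For key and release pairs, this is seen from the keys and flag tokens. A gate side contains at least two machine tokens, and only states and cases of gate pairs do so. A case of a gate pair that contains this side has the same clock token, so it belongs to the same gate or an adjacent one. Adjacent gates touch disjoint cells, so it belongs to the same gate. Since gates are permutations, a side determines its pair.

### 3.3 Limits on Coverage

A *box* is a product of *d* subsets of *M*. A *chain* is a sequence of boxes $B_0\subseteq B_1\subseteq\cdots$, none containing $u^*$, in which each box contains the images of its predecessor under π and $\pi^{-1}$. For a box *B*, let *K*(*B*) consist of the states in the runs of all *u* ∈ *B*, together with the members of $L_0$ other than the seed.

**Lemma 2** *Let $B_0,\dots,B_4$ be a chain. If $x,y,z\in K(B_0)$ and $y\subseteq x\cup z$, then $x-y+z\in K(B_4)$.*

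**Proof** Two further facts are needed.

**(F3)** States of the same phase in different runs differ in at least four cells.

Indeed, the blocks $R_j$ encode *u* throughout Stage 1, *X* encodes *u* throughout Stage 2, *Y* encodes *v* throughout Stage 3, and the blocks $R_j$ encode *v* thereafter. Distinct codewords differ in at least four positions by Lemma 1.

**(F4)** If *x*, *y*, *z* are states of the same phase in runs from $B_1$, and $y\subseteq x\cup z$, then *x* − *y* + *z* is a state in a run from $B_3$.

To prove this, note that *y* agrees with *x* or *z* in each cell. Hence *x* − *y* + *z* is a state, and each of its cells holds the sum modulo 2 of the three symbols. Suppose a block holds *E*(*a*), *E*(*b*), *E*(*c*) in *x*, *y*, *z* respectively. Then *E*(*a* ⊕ *b*) and *E*(*b* ⊕ *c*) are nowhere both nonzero, so *b* = *a* or *b* = *c*.

In Stages 2 and 3, apply this observation to *X* or *Y*. It gives *y* = *x* or *y* = *z*, and (F4) follows.

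In Stage 1, apply it to each $R_j$. Each component of the sum of the three tuples *u* is then a component, in the same position, of one of them. The sum therefore lies in the box $B_1$. All cell contents at this phase are linear in *u*, so *x* − *y* + *z* belongs to the run of this sum.

From Stage 4 onwards, the contents are linear in *v* for every run except that of $u^*$. The three tuples *v* lie in $B_2$, and by the same argument so does their sum. Its preimage under π lies in $B_3$, and its run contains *x* − *y* + *z*. This proves (F4).

Now let *x*, *y*, *z* be as in the lemma. It can be assumed that *y* differs from both *x* and *z*. Then *y* is not an untagged case, since no other member of $K(B_0)$ has more than one of its three markers. By symmetry, *x* has the same tag as *y*. Also $y\setminus x\subseteq z$. There are three possibilities.

*(i) x and y form a pair.* Then *z* contains the side of *y*. By (F2), the pair is a gate pair and *z* is a state. Thus *x* − *y* + *z* results from executing one gate forwards or backwards on *z*, and lies in $K(B_1)$.

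*(ii) x, y and z are states.* The clock token of *y* occurs in *x* or *z*, and by symmetry it can be taken to occur in *x*. If *z* also has this phase, (F4) applies.

Otherwise, let *D* be the nonempty set of cells where *x* and *y* differ. On *D*, the states *y* and *z* have the same tokens and hence the same stamps. By (F1), the short arc between their phases touches no cell of *D*. Execute this arc on *z*, forwards or backwards as required. The result *z*′ has the phase of *y*, belongs to a run from $B_1$, and still agrees with *y* on *D*.

By (F4), *x* − *y* + *z*′ belongs to a run from $B_3$. It agrees with *x* on *D* and with *z*′ elsewhere. Retracing the arc turns it into *x* − *y* + *z*, which therefore belongs to a run from $B_4$.

*(iii) x and y are states and z is not.* Then *z* has at most three cell tokens, so *x* and *y* have different phases by (F3). By (F1), they also differ in the stamp of some cell. Hence *z* contains the clock token of *y* and a cell token. It must belong to a pair for some gate *g*, with the phase of *y* at one end of *g*.

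Let *G* be the set of cells touched by *g*. Outside *G*, the states *x* and *y* have the same cell tokens, so the short arc between their phases touches only cells of *G*. Both neighbours of *g* touch cells outside *G*. The arc therefore consists of *g* alone.

The state reached from *y* across *g* has the same phase as *x* and agrees with *x* outside *G*. By (F3), it equals *x*. Thus $y\setminus x$ and $x\setminus y$ are the sides of a gate pair. By (F2), *z* is one case of this pair, and *x* − *y* + *z* is the other. ∎

The lower bounds use two modifications of $L_0$, both of the following kind.

**Definition 2** *An extension of $L_0$ is a library L on the tokens of $L_0$ and some extra tokens, such that:*

*(a) some linear map Λ fixes the tokens of $L_0$, sends each extra token to a possibly empty sum of machine tokens, and maps L into $L_0$;*

*(b) L contains the release pairs, the untagged cases, and at least one case of every other pair;*

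*(c) each extra token is the only extra token in some case of L that bears the tag of a pair.*

Two extra tokens that never occur together in *L* may be merged into one three-valued attribute, whose third value means that neither is present. Cases are then still sets of tokens, and triples still satisfy *w* = *x* − *y* + *z*.

**Lemma 3** *Let L be an extension, and let $B_0,\dots,B_{4i}$ be a chain with $u_0\in B_0$. For any r, Λ maps every case of depth at most i into $K(B_{4i})$. In particular, if a box B contains $u_0$, omits $u^*$ and satisfies π(B) = B, then Λ maps every covered case into K(B).*

**Proof** The library maps into $K(B_0)$. If *w* = *x* − *y* + *z* is a case, then Λ*x* − Λ*y* + Λ*z* = Λ*w* has no negative entry. When Λ*x*, Λ*y*, Λ*z* are sets, this gives $\Lambda y\subseteq\Lambda x\cup\Lambda z$. The result follows from Lemma 2 by induction on *i*. ∎

**Lemma 4** *Let L be an extension, and let W be a set of cases that contains L and every case with a 2-triple in W. If W exhibits the moves $\kappa_j\leftrightarrow\kappa_{j+1}$ for all j < m, then W = P.*

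**Proof** Call a token *free* if two members of *W* differ only in that token. A free token can be removed from any member of *W*, or added whenever the result is a case.

Applying the given moves to $\Theta_2\cup\{\kappa_1\}$ yields every $\Theta_2\cup\{\kappa_j\}$, so any key can be exchanged for any other. The side $\{\kappa,\kappa'\}$ of a release pair can therefore be changed to $\{\kappa'',\kappa'''\}$, which shows that its token *o* is free. Removing markers now gives the cases ∅, $\{\kappa_j\}$, $\{\varphi_0\}$ and $\{\varphi_1\}$. Thus all keys, markers and machine tokens are free.

Since ∅ ∈ *W*, a token is free whenever all other tokens of some library case containing it are free. This applies to the tags of the pairs by (b), and then to the extra tokens by (c). It applies finally to $\tau_0$, using the case that represents the seed, which is retained in every extension considered here. Every case can now be built from ∅. ∎

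## 4 Unlimited Differences

In this section *r* = ∞ and recursion is free. The hard problem is a succinct form of the generation problem of Jones and Laaser [1976].

An *instance* consists of a circuit for a binary operation ∘ on *M* and a string $a^*\notin\{0,\,0\circ0\}$, where *a* ∘ 0 = 0 ∘ *a* = 0 for all *a* ≠ 0. Let *F* be the least set that contains 0 and is closed under ∘. The question is whether $a^*\in F$.

**Lemma 5** *Every language decidable in time $2^{O(\ell)}$ on inputs of length ℓ reduces in polynomial time to instances in which s and the circuit size are O(ℓ).*

**Proof** Take a one-tape machine for the language whose initial state is not accepting. Choose *q* = *O*(ℓ) so that $2^q$ exceeds twice the sum of its running time and ℓ + 1, and regard the tape as a circle of $2^q$ squares. In the usual computation table, the entry at time *t* + 1 and position *i* + 1 is a fixed function Δ of the entries at time *t* and positions *i*, *i* + 1, *i* + 2. Let $\sigma_i$ be the entries at time 0.

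Strings of *s* = 2*q* + *O*(1) bits can represent 0, $a^*$, and all records consisting of a time, a position, and one or two entries. Define

$$
\begin{aligned}
0\circ0&=(0,0,\sigma_0),\\
(0,i,\alpha)\circ(0,i,\alpha)&=(0,i+1,\sigma_{i+1}),\\
(t,i,\alpha)\circ(t,i+1,\beta)&=(t,i,\alpha\beta),\\
(t,i,\alpha\beta)\circ(t,i+2,\gamma)&=(t+1,i+1,\Delta(\alpha,\beta,\gamma))\quad\text{if } t+1<2^q .
\end{aligned}
$$

In the last line, the result is replaced by $a^*$ if the new entry contains the accepting state. All other products are 0.

Every generated record is true of the computation, and every row before acceptance is generated. Hence $a^*\in F$ exactly when the machine accepts. The circuit needs a constant number of comparisons and increments, and a look-up among the ℓ input symbols. Each takes *O*(ℓ) gates. ∎

**Theorem 2** *Under free recursion with r = ∞, TARGET and FULL are EXPTIME-complete. More precisely, given n + 1 affinely independent cases in $\{0,1\}^n$, it is EXPTIME-hard to distinguish between the following:*

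*(a) all $2^n$ cases are covered;*

*(b) at most $2^{23n/24}$ cases are covered, and the all-zero case is not among them.*

*There is a constant c > 0 such that no deterministic algorithm makes this distinction in time $O(2^{cn})$.*

An estimated case lies in the affine hull of the cases used to estimate it. These libraries are therefore mutually independent in McSherry's sense, and have the least size at which full coverage is possible.

**Proof** The upper bound is in Theorem 1. Given an instance, take *d* = 3, $u_0=(0,0,0)$ and $u^*=(a^*,0,0)$. Let

$$\pi(a,b,e)=(e',a,b),$$

where *e*′ is the image of *e* under the interchange of 0 and *a* ∘ *b*. Both π and its inverse have circuits of size linear in *s* and the size of the instance. Moreover:

- π(*a*, *b*, 0) = (*a* ∘ *b*, *a*, *b*);
- for *a* ≠ 0, π takes (*a*, 0, 0) to (0, *a*, 0), and (0, *a*, 0) to (0, 0, *a*);
- the orbit of $u^*$ has length three.

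*The extension.* Give each gate pair a *bag* of ten extra tokens. Replace its case for the later phase by ten copies, each carrying a different token of the bag. Add five tokens from every bag to the seed.

Executing 3*T* gates from the rest state of $u^*$ returns to that state with $\varphi_1$ in place of $\varphi_0$. This execution uses each gate pair at most three times. Choose a set Ω containing, from each bag, one token for each use of its pair. Add Ω to the case containing $\varphi_1$ in every key pair.

The resulting library *L* is an extension, with Λ sending all extra tokens to zero. It is constructed in polynomial time, without knowing whether $a^*\in F$.

*Size.* Suppose there are $N_1$ gate pairs and $N_2$ release pairs. There are $N=N_1+N_2+m$ tags, including $\tau_0$, and $N_2+2$ machine tokens and markers. Thus

$$n=N+(N_2+2)+m+10N_1=11N_1+2N_2+2m+2,$$

$$|L|=1+11N_1+2(m-1)+2N_2+4=n+1 .$$

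Also *n* = *O*(*S*) and *n* ≤ 12*N*.

*Suppose $a^*\notin F$.* The box $F^3$ contains $u_0$, omits $u^*$ and is preserved by π. By Lemma 3, every covered case is nonempty and has at most one tag. Since *N* ≥ 6, the number of covered cases is at most

$$(N+1)2^{n-N}\le2^{n-N/2}\le2^{23n/24}.$$

*Suppose $a^*\in F$.* The ten copies exhibit every exchange of two tokens in a bag. Whether a case is covered therefore depends only on how many tokens it has from each bag, and not on which ones. Write ⟨*u*; *h*⟩ for the rest state of *u* with $5+h_j$ tokens from bag *j*. The seed is ⟨(0,0,0); 0⟩. Two operations are available as long as all counts stay between 0 and 10.

First, for $u\ne u^*$, executing the run of *u* takes ⟨*u*; *h*⟩ to ⟨π(*u*); *h* + ν(*u*)⟩. Here ν(*u*) is the 0/1 vector that records the gate pairs used.

Second, if three rest states form a triple for a fourth when bags are ignored, the step can also be performed with bags, and the counts combine as *x* − *y* + *z*. To see this, fix the tokens of *y* in a bag. Obtain those of *x* and those of *z* by adding or removing tokens, using disjoint sets of tokens for the two changes. This is possible whenever the resulting count is between 0 and 10.

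List the members of *F* in an order of generation, beginning with 0 and stopping at $a^*$. The claim is that, for each listed *a*, some $\langle(a,0,0);h_a^1\rangle$ is covered with all entries of $h_a^1$ in [−2, 1].

For *a* = 0, take $h_0^1=h_0^2=h_0^3=0$. Once the claim holds for $a\notin\{0,a^*\}$, two runs give $\langle(0,a,0);h_a^2\rangle$ and $\langle(0,0,a);h_a^3\rangle$. In either event, $h_a^2-h_a^1$ and $h_a^3-h_a^2$ are 0/1 vectors.

Let the next member of the list be *a* ∘ *b*. Steps that subtract the seed give

$$\langle(a,b,0);\,h_a^1+h_b^2\rangle\quad\text{and}\quad\langle(0,a,b);\,h_a^2+h_b^3\rangle .$$

A run takes the first of these to $\langle(a\circ b,a,b);\,h_a^1+h_b^2+\nu(a,b,0)\rangle$. Subtracting the second and adding the seed gives

$$\big\langle(a\circ b,0,0);\ \nu(a,b,0)-(h_a^2-h_a^1)-(h_b^3-h_b^2)\big\rangle .$$

These offsets lie in [−2, 1]. All intermediate offsets lie in [−4, 5], so every operation is available. This proves the claim.

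In particular, the rest state of $u^*$ is covered with at most six tokens from each bag, and these can be chosen outside Ω. Execute 3*T* gates, using the copies that add the tokens of Ω. The first and last cases of this execution exhibit the move

$$\{\varphi_0\}\leftrightarrow\{\varphi_1\}\cup\Omega .$$

Apply this move to the first case of the *j*th key pair. The result differs from the second case only by the exchange of $\kappa_j$ and $\kappa_{j+1}$. By Lemma 4, every case is covered.

*Independence.* Let *H* be the affine hull of *L*. Whether or not $a^*\in F$, the vector $\varphi_1-\varphi_0+\Omega$ is a sum of 3*T* differences of library cases. The cases just obtained from the key pairs therefore lie in *H*. Lemma 4, applied to *W* = *H* ∩ *P*, shows that *H* contains the whole cube. Since |*L*| = *n* + 1, the library is affinely independent.

*Complexity.* By Lemma 5, every language decidable in time $2^{O(\ell)}$ reduces to the stated distinction with *n* = *O*(ℓ). Padding gives EXPTIME-hardness. By the time hierarchy theorem [Hartmanis and Stearns, 1965], one such language cannot be decided in time $O(2^\ell)$. If its reduction has *n* ≤ *A*ℓ, an algorithm with running time $O(2^{cn})$ is impossible for *c* < 1/*A*. ∎

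The next theorem contrasts with the *n* − 1 steps that suffice for McSherry's selected library.

**Theorem 3** *There is a constant c > 0 such that, for infinitely many n, some library of n + 1 cases covers $\{0,1\}^n$ under free recursion with r = ∞, but the all-zero case has depth at least $2^{cn}$.*

**Proof** Read strings as integers, with *s* ≥ 2, and let $a^*=2^s-1$. Put *a* ∘ *a* = *a* + 1 for $a<a^*$, and let all other products be 0. The library constructed in Theorem 2 gives full coverage and has *n* = Θ(*s*).

The boxes $B_j=\{0,\dots,j\}^3$, for $j<a^*$, form a chain. By Lemma 3, every case of depth *i* with $4i<a^*$ is nonempty. The all-zero case therefore has depth at least $(2^s-1)/4$. ∎

## 5 Bounded Differences

The proof of Theorem 2 uses long moves to bring separately derived strings together. Short moves are enough to follow a single orbit.

**Theorem 4** *Let k ≥ 2 and 3 ≤ r ≤ ∞, or let k ≥ 3 and r = 2. Then TARGET is PSPACE-complete under CREST recursion. If r is fixed and finite, both TARGET and FULL are PSPACE-complete under free recursion.*

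**Proof** The upper bounds are in Theorem 1. For hardness, take *d* = 1.

It is PSPACE-hard to decide whether $u^*$ lies in the orbit of $u_0$ under π, by the following argument of Lange *et al.* [2000]. Take a deterministic polynomial-space machine with a single accepting configuration, which has no successor. Join each configuration to its successor by an undirected edge. The component of the accepting configuration is a tree, and it contains the initial configuration exactly when the machine accepts.

For adjacent configurations *a* and *b*, let π(*a*, *b*) = (*b*, *a*′), where *a*′ follows *a* in the cyclic lexicographic order of the neighbours of *b*. Let π fix all other strings. Both π and its inverse have polynomial-size circuits that can be constructed in polynomial time. Orbits stay within components, and the directed edges of a tree form one orbit. Choose $u_0$ and $u^*$ to be directed edges at the initial and accepting configurations. If either configuration is isolated, the answer is immediate.

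Now extend $L_0$ so that each gate can be executed by short moves. For every side $\{o_1,\dots,o_j\}$ of a gate pair, introduce extra tokens $p_i,q_i$ for 2 ≤ *i* ≤ *j*. Starting from the case with this side, make the successive replacements

$$o_1\to p_2,\quad\{p_2,o_2\}\to q_2,\quad q_2\to p_3,\quad\{p_3,o_3\}\to q_3,\ \dots,$$

ending with $q_j$. Add all the resulting cases to the library. This gives an extension, with

$$\Lambda p_i=o_1+\dots+o_{i-1},\qquad\Lambda q_i=o_1+\dots+o_i .$$

The two sequences belonging to a pair end in cases that differ by the exchange of one token. The two cases of the pair are thus joined by a path of library cases, each step of which changes at most three binary attributes. If each $p_i$ is merged with $q_i$ into a three-valued attribute, each step changes two attributes.

A state that contains one side has no token of the other side and no extra token. The moves along the path can therefore be applied to it in turn, and together they execute the gate. Each of these triples contains two library cases.

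Let the target be the seed with $\varphi_1$ in place of $\varphi_0$. If $u^*$ is in the orbit of $u_0$, one circuit of the orbit flips the flag exactly once, so the target is covered under CREST recursion. Under free recursion, the seed and the target also exhibit the move $\varphi_0\leftrightarrow\varphi_1$. Applying it to the key pairs gives the hypothesis of Lemma 4, and hence full coverage.

If $u^*$ is not in the orbit, apply Lemma 3 with the orbit as the box *B*. Every state in *K*(*B*) has flag 0, so the target is not covered under either recursion, for any *r*. ∎

## 6 Conclusions

The complexity of deciding whether a target can be reached by recursive adaptation has been determined for every fixed limit on the number of differing attributes, and for no limit. The single-attribute restriction in CREST is close to the boundary of tractability. Unless PSPACE equals P, the limit can be raised only to two, and only for binary attributes.

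With unlimited differences and free recursion, the intractability is unconditional. Independence and the right number of cases guarantee full coverage in two dimensions. With many binary attributes, they leave a problem that requires exponential time even when coverage is either complete or exponentially small. No efficient case-authoring tool can therefore estimate this coverage reliably for all libraries.

These are worst-case results, and libraries arising in applications may be much easier to analyse. Two questions remain open: the best constant in the exponent of Theorem 2, and whether FULL is PSPACE-hard under CREST recursion.
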